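# Streaming Decision Trees That Agree with a Batch Tree at the Optimal Rate, With or Without Ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hulten, Domingos and Spencer showed that the expected disagreement between the tree learned by their VFDT algorithm and the asymptotic batch tree is at most $\delta/p$. Here $\delta$ is the error probability at each node, and $p$ is a leaf probability assumed to be the same at all levels. The bound gives no rate of convergence, and its premise fails when attributes are nearly tied. We prove a finite-time bound that holds for every distribution. Ties within a tolerance $\tau$ are broken by small random bonuses, which the batch tree shares. After $T$ examples, the expected disagreement of our one-pass learner is $O(\tau^{-1}\ln d\,\sqrt{L/T})$, where $d$ is the number of attributes and $L$ is the expected number of leaves of the batch tree. The depth does not appear. In the absence of ties the batch tree is the usual one, and the limiting bound improves from $\delta/p$ to $\delta/\sqrt p$. We show that the finite-time rate is optimal up to a constant factor, even among learners that store all the data, and that no deterministic way of breaking ties admits a distribution-free rate.

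**Keywords:** Data streams, decision trees, Hoeffding trees, tie-breaking, replicability, minimax rates

## 1. Introduction

A learner that reads a data stream must commit to decisions long before the stream ends. It is natural to judge it against the model it would have built with unlimited data. For decision trees, this standard was introduced by Domingos and Hulten (2000) and developed by Hulten, Domingos and Spencer (2005). They measure the *intensional disagreement* $\Delta_i$, the probability that a random example follows different paths in two trees. Their Theorem 1 states that, on an infinite stream,

$$E[\Delta_i(VFDT_\delta,DT_*)]\le \delta/p,$$

where $DT_*$ is the tree grown from the true information gains.

This theorem leaves three gaps. It assumes a constant leaf probability $p$. It does not say how long the stream must be. Most seriously, it takes as given that each node selects the best attribute with probability $1-\delta$. Two attributes can have arbitrarily close gains, and VFDT then chooses between them once its confidence interval is narrower than a tie threshold $\tau$. That choice is essentially a coin flip, and one such flip at the root makes the expected disagreement about $1/2$.

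Later work repaired the statistical tests and proved guarantees of other kinds. Examples rarely pass through a $\tau$-suboptimal split (De Rosa and Cesa-Bianchi, 2017), and useless splits are avoided at all times (Amoukou et al., 2026). Neither result identifies a tree that the learner approaches. Manapragada et al. (2018) obtain convergence to $DT_*$ by revising splits, but no rate that is uniform over distributions.

We close all three gaps. Each candidate at each node receives a random bonus smaller than $\tau$, drawn once and independently of the data. The batch learner that uses these bonuses builds a tree $DT_\xi$. All its decisions are within $\tau$ of the best, and it equals $DT_*$ when there are no ties within $\tau$. For fixed numbers of classes and attribute values, we show that

$$T=\Theta\!\left(\frac{L\ln^2 d}{\tau^2\varepsilon^2}\right)$$

examples are sufficient for expected disagreement $\varepsilon$ with such a tree, and are necessary in the worst case.

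Section 2 gives our first contribution, a sequential test for one decision that needs no gap between the candidates. Section 3 gives the second, a tree learner and its guarantee (Theorem 1). Section 4 gives the third, the matching lower bound (Theorem 2). Related work, open problems and conclusions follow in Sections 5 to 7.

## 2. A General Method for Deciding Among Nearly Tied Candidates

Suppose we must choose the more accurate of two classifiers, and do not care about differences below $\eta$. Add to each accuracy an independent bonus, uniform on $[0,\eta]$. The classifier with the larger total is an acceptable choice. Whatever the accuracies are, the totals are within $x$ of each other with probability $O(x/\eta)$. So $n$ examples identify the winner except with probability $O(1/(\eta\sqrt n))$. We now extend this observation to many candidates, with scores that may be nonlinear and may have different variances.

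Let $K\ge3$ and $0<\eta\le1$. There are at most $K$ candidates, with unknown scores $g_i$. Put

$$\lambda=\frac{\ln(1+\sqrt K)}{\eta},\qquad R(x)=(1+K^{-1/2})e^{-\lambda x}-K^{-1/2}\quad(0\le x\le\eta).$$

Then $\lambda\ge1/\eta$, and $R$ decreases from 1 to 0. Extend $R$ by 1 to the left and by 0 to the right. The bonuses $\xi_i$ are independent, with

$$P(\xi_i>x)=R(x)^2. \tag{1}$$

Thus each bonus is the smaller of two truncated exponential variables. The *winner* $i^*$ is the almost surely unique maximizer of $g_i+\xi_i$. Write $\pi_i=P(i^*=i)$.

The stream is i.i.d. and independent of the bonuses. Each example is relevant to the decision with an unknown probability $w>0$. From $n$ relevant examples and a level $z\ge1$, we compute bounds $g_i^-\le g_i^+$. We assume there are numbers $B\ge1$ and $\sigma_i\in[0,B]$ with the following property. For each $n$ there are functions $Z_i\ge1$ of the $n$ examples, with $Ee^{Z_i^2}\le5$, such that for all $z\ge1$:

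- **(B1)** If $Z_i\le z$, then $g_i^-\le g_i\le g_i^+$.
- **(B2)** $|g_i^\pm-g_i|\le\omega_i(\max\{Z_i,z\}/\sqrt n)$, where $\omega_i(x)=B(\sigma_ix+x^{3/2})$.

The method, shown in Table 1, does not need to know the $\sigma_i$. Its parameters are a confidence $\delta\in(0,1]$, a planning horizon $N\ge0$ and a constant $C_0\ge e$. Setting $N=0$ means that no horizon is planned for.

**Table 1: The Decide procedure.**

> Draw the bonuses according to (1). Let $n_0=\lceil(16B^2\lambda)^2\rceil$.
>
> For $k=0,1,2,\dots$
> 1. Wait until $n_k=2^kn_0$ relevant examples have arrived. Let $t_k$ be the number of stream examples, relevant or not, since the procedure began.
> 2. Compute the bounds at the level $z_k$ given by $z_k^2=4\ln\big(C_0(1+N/t_k)/\delta\big)$.
> 3. The test *names* $i$ if $g_i^-+\xi_i>g_j^++\xi_j$ for all $j\ne i$. If it names a candidate, return that candidate.

The difficulty of a decision is measured by

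$$\mu=\sum_i\pi_i\sigma_i^2+\max_i\sigma_i^4+\eta,\qquad \psi(x)=\mu^{1/2}x+\mu^{1/4}x^{3/2}. \tag{2}$$

The leading term of $\mu$ is the mean variance of the *winner*. Obtaining this term, in place of the largest variance, is the purpose of the square in (1). It will allow us to remove the depth from the bound for trees.

**Proposition 1** *Let $\theta$ be the number of stream examples read by Decide. For $T\ge1$ let $\ell_T=\ln(e(1+N/T)/\delta)$. Then*

$$P(\text{a candidate other than } i^* \text{ is returned})\le \frac{C_1}{C_0}\,\delta\sqrt\mu\,\min\Big\{1,\frac{\lambda}{\sqrt{wN}}\Big\}, \tag{3}$$

$$E\min\{1,\theta/T\}\le C_2\Big[\frac{\lambda^2}{wT}+\psi\Big(\lambda\sqrt{\frac{\ell_T}{wT}}\Big)\Big]. \tag{4}$$

*Here $C_1$ depends only on $B$, and $C_2$ only on $B$ and $C_0$. In particular, $\theta$ is almost surely finite.*

### 2.1 Stability of the Winner

In this subsection $C$ denotes constants that depend only on $B$.

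**Lemma 1** *Let $\epsilon_i\ge0$ be random variables, jointly independent of the bonuses, and put $y_i=e^{2\lambda\epsilon_i}-1$. The probability that some $j\ne i^*$ satisfies $g_j+\xi_j+\epsilon_j\ge g_{i^*}+\xi_{i^*}-\epsilon_{i^*}$ is at most*

$$8\Big(\sum_i\pi_iEy_i^2\Big)^{1/2}+4\max_iEy_i^2 .$$

**Proof.** Condition on the $\epsilon_i$. Let $m_i=\max_{j\ne i}(g_j+\xi_j)-g_i$. This is independent of $\xi_i$, and $\pi_i=ER(m_i)^2$.

Suppose the event occurs for $j$. Both $|\xi_j-m_j|$ and $|\xi_{i^*}-m_{i^*}|$ are at most the lead of $i^*$ over $j$, which is at most $2\max\{\epsilon_j,\epsilon_{i^*}\}$. Hence $|\xi_i-m_i|\le2\epsilon_i$ for some $i$.

Let $U=R+K^{-1/2}$. Since $\ln U$ is $\lambda$-Lipschitz, $|R(m\pm2\epsilon_i)-R(m)|\le y_iU(m)$ for every $m$. Therefore

$$P(|\xi_i-m_i|\le2\epsilon_i\mid m_i)=R(m_i-2\epsilon_i)^2-R(m_i+2\epsilon_i)^2\le4y_iR(m_i)U(m_i)+y_i^2U(m_i)^2 .$$

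We have $EU(m_i)^2\le q_i:=2\pi_i+2/K$, and $\sum_iq_i\le4$. By the Cauchy–Schwarz inequality, the conditional probability of the event is at most

$$\sum_i\big(4y_i\sqrt{\pi_iq_i}+q_iy_i^2\big)\le8\Big(\sum_i\pi_iy_i^2\Big)^{1/2}+\sum_iq_iy_i^2 .$$

Averaging and applying Jensen's inequality completes the proof. ∎

**Lemma 2** *Fix $n$ and $z\ge1$.*

*(a) The test fails to name $i^*$ with probability at most $C\psi(\lambda z/\sqrt n)$.*

*(b) If $n\ge n_0$, it names another candidate with probability at most $Ce^{-z^2/4}\lambda\sqrt{\mu/n}$.*

**Proof.** For $x>0$ put $a_i=\lambda\omega_i(x)$ and $a=\max_ia_i$. Let $\sigma=\max_i\sigma_i$. Minkowski's inequality gives

$$\Big(\sum_i\pi_ia_i^2\Big)^{1/2}\le B\lambda(x\sqrt\mu+x^{3/2}). \tag{5}$$

If $a\le1/8$, convexity of the exponential gives

$$\big(e^{2a_iZ_i^2}-1\big)^2\le64a_i^2e^{Z_i^2/2}. \tag{6}$$

(a) Take $x=z/\sqrt n$ and $\epsilon_i=Z_i^2\omega_i(x)$. Since $\max\{Z_i,z\}\le Z_iz$, (B2) gives $|g_i^\pm-g_i|\le\epsilon_i$. Failure to name $i^*$ therefore implies the event of Lemma 1. By (6), its probability is at most

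$$C\Big[\Big(\sum_i\pi_ia_i^2\Big)^{1/2}+\min\{1,a\}^{3/2}\Big]$$

when $a\le1/8$. For $a>1/8$ this bound is trivial. Next,

$$\min\{1,a\}^{3/2}\le C\big[(\lambda x\sigma)^{3/2}+\lambda x^{3/2}\big].$$

Finally, $\sigma^{3/2}\le B^{1/2}\mu^{1/4}$ and $\lambda x^{3/2}\le(\lambda x)^{3/2}\eta^{1/2}\le(\lambda x)^{3/2}\mu^{1/4}$. Together with (5), these estimates give (a).

(b) Take $x=1/\sqrt n$ and $\epsilon_i=Z_i^2\omega_i(x)\mathbf 1\{Z_i>z\}$. By (B1) and (B2), $g_i^-\le g_i+\epsilon_i$ and $g_i^+\ge g_i-\epsilon_i$. Naming a wrong candidate therefore implies the event of Lemma 1.

Since $n\ge n_0$, we have $a\le2B^2\lambda x\le1/8$. Then (6) gives $Ey_i^2\le320a_i^2e^{-z^2/2}$. Also $\lambda x\le1$ and $x\le\eta\le\min\{1,\mu\}$. So the right side of (5) is at most $C\lambda x\sqrt\mu$, and so is $a^2\le2B^2(\lambda x)^2(\sigma^2+x)$. Lemma 1 now gives (b). ∎

### 2.2 Repeated Testing

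**Proof of Proposition 1.** Regard every test as being computed, even after the procedure returns. The arrival times of the relevant examples are independent of their values and of the bonuses. Hence Lemma 2 applies conditionally on the $t_k$.

We have $Et_k=n_k/w$ and $e^{-z_k^2/4}\le(\delta/C_0)\min\{1,t_k/N\}$. By Lemma 2(b), the probability of an error is at most

$$\frac{C}{C_0}\,\delta\lambda\sqrt\mu\sum_kn_k^{-1/2}\min\Big\{1,\frac{n_k}{wN}\Big\}.$$

Since the $n_k$ double, the sum is at most a constant times $\min\{n_0^{-1/2},(wN)^{-1/2}\}$. This proves (3).

For (4), allow $C$ to depend also on $C_0$. Let $F_k$ be the event that test $k$ does not name $i^*$. Then

$$\theta\le t_0+\sum_k(t_{k+1}-t_k)\mathbf 1_{F_k}.$$

The increment $t_{k+1}-t_k$ is independent of $F_k$ and has mean $n_k/w$. With $\rho_k=n_k/(wT)$, it follows that

$$E\min\{1,\theta/T\}\le\rho_0+\sum_k\min\{1,\rho_k\}P(F_k). \tag{7}$$

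The negative binomial identity $E[(n_k-1)/(t_k-1)]=w$ gives $E[1/t_k]\le2w/n_k$. By Jensen's inequality,

$$Ez_k^2\le4\ln\big(C_0(1+N/T)(1+2/\rho_k)/\delta\big)\le C\ell_T\max\{1,\rho_k^{-1/6}\}.$$

The bound of Lemma 2(a) is concave in $z^2$. Moreover $\psi(sx)\le\max\{s,s^{3/2}\}\psi(x)$ for $s>0$. Thus the $k$th term of the sum in (7) is at most

$$C\,\psi\Big(\lambda\sqrt{\ell_T/(wT)}\Big)\min\{\rho_k^{1/8},\rho_k^{-1/2}\}.$$

The last factors have a bounded sum, and $\rho_0\le C\lambda^2/(wT)$. This proves (4). Letting $T\to\infty$ shows that $\theta$ is almost surely finite. ∎

## 3. The PVFDT System

We now apply the method to decision trees, and call the result PVFDT (perturbed VFDT). Examples are drawn i.i.d. from an arbitrary distribution. They have $d\ge2$ discrete attributes with at most $v$ values each, and one of $c\ge2$ classes. Information is measured in nats. In this section $C$ denotes constants that depend only on $v$ and $c$.

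### 3.1 Variance-Sensitive Bounds for Information Gain

Let $P$ be the joint distribution of one attribute and the class at a node. Put $\iota(x,y)=\ln\frac{P(x,y)}{P(x)P(y)}$, and define

$$G(P)=\sum_{x,y}P(x,y)\,\iota(x,y),\qquad V(P)=\sum_{x,y}P(x,y)\,\iota(x,y)^2 .$$

Terms with $P(x,y)=0$ are zero. The quantity $G$ is the information gain. Let $\kappa=50(vc)^{1/4}$.

**Lemma 3** *Let $P,Q$ be two such distributions, and let $t=\|\sqrt P-\sqrt Q\|_2$.*

*(a) $|G(Q)-G(P)|\le2t\sqrt{V(P)}+\kappa t^{3/2}$.*

*(b) $|\sqrt{V(Q)}-\sqrt{V(P)}|\le\kappa t^{1/2}$.*

*(c) $V(P)^2\le\kappa^4G(P)$.*

*(d) If $Q$ is the empirical distribution of $n$ draws from $P$, then $E\exp(nt^2/(2vc))\le3$.*

**Proof.** On the unit ball of any dimension, let $\phi(b)=\|b\|^2\ln\|b\|^2$. This function is continuously differentiable. Away from the origin its Hessian has norm at most $6+4\ln(1/\|b\|)\le8\|b\|^{-1/2}$. The integral of $\|b\|^{-1/2}$ along any segment of length $s$ is at most $3\sqrt s$. Along such a segment, therefore, $\nabla\phi$ changes by at most $24s^{1/2}$, and the first-order Taylor remainder is at most $16s^{3/2}$.

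Put $a=\sqrt P$ and $b=\sqrt Q$. As a function of $a$, the gain is the sum of $\phi$ over the cells of the table, minus its sums over the rows and over the columns. Each of these three partitions has at most $vc$ blocks. By Hölder's inequality,

$$|G(Q)-G(P)-\nabla G(a)\cdot(b-a)|\le48(vc)^{1/4}t^{3/2},\qquad\|\nabla G(b)-\nabla G(a)\|\le72(vc)^{1/4}t^{1/2}.$$

The gradient has entries $2a(x,y)(\iota(x,y)-1)$. Since $a\cdot(b-a)=-t^2/2$, the linear term is at most $2t\sqrt{V(P)}+t^2$ in absolute value. As $t\le\sqrt2$, this gives (a). Part (b) follows from $\sqrt{V(P)}=\|a+\nabla G(a)/2\|$.

Relative entropy is at least the squared distance between square roots. For (c), apply (b) with $Q$ the product of the marginals of $P$, so that $V(Q)=0$ and $t^2\le G(P)$.

For (d), consider a cell with probability $p$ and observed frequency $\hat p$. The same inequality and the Chernoff bound give $P(n(\sqrt{\hat p}-\sqrt p)^2>s)\le2e^{-s}$. Hence $E\exp(n(\sqrt{\hat p}-\sqrt p)^2/2)\le3$. Averaging over the $vc$ cells and using convexity gives (d). ∎

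Given the empirical distribution $\hat P$ of $n$ examples, we use the bounds

$$G^\pm=G(\hat P)\pm\Big(2r\sqrt{V(\hat P)}+\kappa r^{3/2}\Big),\qquad r=z\sqrt{2vc/n}. \tag{8}$$

To check the assumptions of Section 2, let $t=\|\sqrt{\hat P}-\sqrt P\|_2$, $Z=\max\{1,t\sqrt{n/(2vc)}\}$ and $\sigma=\sqrt{V(P)}$. Part (d) gives $Ee^{Z^2}\le5$. Part (a), centered at $\hat P$, gives (B1). With $r'=\max\{r,t\}$, parts (a) and (b) give $|G^\pm-G(P)|\le4\sigma r'+6\kappa r'^{3/2}$. This implies (B2) with $B=6\kappa(2vc)^{3/4}$, and part (c) gives $\sigma\le B$.

For a class probability we use $\hat p\pm z/\sqrt n$. By Hoeffding's inequality, the assumptions hold with $Z=\max\{1,\sqrt n|\hat p-p|\}$ and $\sigma=1$. A known score serves as its own upper and lower bound, with $\sigma=0$.

Let $w_u$ be the probability that an example reaches node $u$. The chain rule for entropy bounds the weighted sum of the gains in a tree by $\ln c$. The quantities $V$ obey a similar bound.

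**Lemma 4** *In any finite tree, let $G_u$ and $V_u$ refer to the attribute tested at the internal node $u$. Then $\sum_uw_u(V_u+G_u)\le3c$.*

**Proof.** Let $F(p)=p\ln^2p+5p\ln(1/p)$, so that $0\le F\le3$ on $[0,1]$. For $p,q\in(0,1]$ put $s=\ln(p/q)$, $l=\ln(1/q)$ and $f(s)=s-1+e^{-s}$. Direct computation gives

$$F(q)+F'(q)(p-q)-F(p)=(2l+5)\,pf(s)-ps^2 .$$

We have $f(s)\ge s^2/2$ for $s\le0$, and $f(s)\ge s^2/(2+s)$ for $s\ge0$. Since $s\le l$, it follows that $(l+2)f(s)\ge s^2$. Therefore

$$F(q)+F'(q)(p-q)-F(p)\ge p\ln^2(p/q)+p\ln(p/q)-p+q .$$

By continuity this also holds for $p=0$.

At node $u$, take $q=P(y)$ and $p=P(y\mid x)$, multiply by $P(x)$, and sum over all $x$ and $y$ of positive probability. The terms linear in $p-q$ vanish. Writing $\Phi_u=\sum_yF(P(y\mid u))$, we obtain

$$w_u\Phi_u-\sum_{u'\text{ child of }u}w_{u'}\Phi_{u'}\ge w_u(V_u+G_u).$$

The sum of the left sides telescopes to at most $\Phi_{\rm root}\le3c$. ∎

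### 3.2 The PVFDT Algorithm

Table 2 gives the algorithm. Like VFDT, it reads each example once, uses it at a single leaf, keeps $O(dvc)$ numbers per growing leaf, and never revises a split.

**Table 2: The PVFDT algorithm.**

> **Inputs:** a stream, a tie threshold $\tau\in(0,1]$, a confidence $\delta\in(0,1]$ and a horizon $N\ge0$.
>
> Let $\eta=\tau/3$ and $K=d+c$. Begin with the root. At each new node do the following, treating as relevant the examples that reach it.
>
> 1. *Split decision.* Run Decide. The candidates are the attributes not yet tested on the path, scored by information gain with the bounds (8), and a candidate STOP with the known score $2\eta$.
> 2. If an attribute is returned, split on it and start the children.
> 3. *Label decision.* If STOP is returned, run Decide with new bonuses and new examples. The candidates are the classes, scored by their probabilities at the node. Label the leaf with the result.
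>
> A leaf with no final label predicts the majority class seen so far.

### 3.3 Quality Guarantees

We ignore nodes that are reached with probability zero. Let $G^*(u)$ be the largest true gain at node $u$.

**Definition 1** (Domingos and Hulten, 2000) *The* intensional disagreement *$\Delta_i(DT_1,DT_2)$ is the probability that the paths of a random example through the two trees differ in length, in some test, or in the final label.*

**Definition 2** *A tree is* $\tau$-greedy *for a distribution if the following hold.*

- *Each internal node $u$ tests an attribute whose gain is positive and at least $G^*(u)-\tau$.*
- *Each leaf $u$ has $G^*(u)\le\tau$, and the probability of its label is within $\tau$ of the largest class probability at $u$.*

The asymptotic batch tree $DT_*$ is a $0$-greedy tree. An internal node of $DT_*$ has a *$\tau$-tie* if its two largest gains differ by at most $\tau$. A leaf has one if its two largest class probabilities do.

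**Definition 3** *Fix independent bonuses $\xi$ for all possible decisions. The* perturbed batch tree *$DT_\xi$ is obtained by settling each decision in Table 2 in favor of its winner under the true scores.*

The tree $DT_\xi$ does not depend on the stream. Since bonuses lie in $[0,\eta]$, every split decision satisfies

$$G_u\ge\max\{\eta,\;G^*(u)-\eta\}\ \text{ if an attribute wins},\qquad G^*(u)\le\tau\ \text{ if STOP wins}. \tag{9}$$

Thus $DT_\xi$ is always $\tau$-greedy. It agrees with $DT_*$ along every path of $DT_*$ that has no $\tau$-tie.

Let $L$ be the expected number of leaves of $DT_\xi$. Let $D$ be the expected number of nodes on the path of a random example through it. A constant leaf probability $p$ corresponds to $D=1/p$. Let $DT_T$ be the tree held by PVFDT after $T$ examples, and let $DT_\infty$ be its limit. Expectations are over the stream and the bonuses.

**Theorem 1** *There are constants $C_0$ (used in Table 1) and $C$, depending only on $v$ and $c$, such that the following holds. Put*

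$$\varepsilon(T)=\frac{\ln d}{\tau}\sqrt{\frac LT},\qquad\varepsilon(0)=\infty .$$

*For every distribution, all inputs $\tau,\delta,N$, and every $T\ge1$,*

$$E[\Delta_i(DT_T,DT_\xi)]\le\delta\min\{\sqrt D,\varepsilon(N)\}+C\,\varepsilon(T)\sqrt{\ln\frac{e(1+N/T)}{\delta}} . \tag{10}$$

*In particular, $E[\Delta_i(DT_\infty,DT_\xi)]\le\delta\sqrt D$. With $N=T$ and $\delta=1$,*

$$E[\Delta_i(DT_T,DT_\xi)]=O\!\left(\frac{\ln d}{\tau}\sqrt{\frac LT}\right). \tag{11}$$

**Proof.** *An idealized run.* Using the same stream and bonuses, run the algorithm with one change: whenever Decide returns, act on the true winner in place of the returned candidate. The decisions of this run are exactly those of $DT_\xi$. Index them by $u$. Let $w_u$ be the probability of reaching decision $u$, $\mu_u$ its difficulty (2), and $\theta_u$ its duration. Let $W_u$ be the event that Decide returned a candidate other than the winner.

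Whether a given decision occurs in $DT_\xi$ depends only on the bonuses of earlier decisions on its path. Given these bonuses, its starting time is a stopping time of the stream, and by induction it is almost surely finite. The later examples are i.i.d., and the decision's own bonuses are independent of all this. So Proposition 1 applies to each decision, conditionally on its occurrence.

Fix an example and consider the decisions on its path in $DT_\xi$. If no $W_u$ occurs on this path, the real and idealized runs coincide along it. If also the durations sum to at most $T$, the path is complete in $DT_T$. On the other hand, durations that sum to more than $T$ satisfy $\sum_u\min\{1,\theta_u/T\}\ge1$. Averaging over the example gives

$$\Delta_i(DT_T,DT_\xi)\le\sum_uw_u\mathbf 1_{W_u}+\min\Big\{1,\sum_uw_u\min\{1,\theta_u/T\}\Big\}. \tag{12}$$

*The total difficulty.* For a label decision, $\mu_u\le3$. For a split decision, Lemma 3(c) gives $\max_i\sigma_i^4\le\kappa^4G^*(u)$. By (9), $G^*(u)+\eta$ is at most $3G_u$ if an attribute wins, and at most 2 otherwise. Hence

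$$\mu_u\le C\,E\big[(V_u+G_u)\mathbf 1\{\text{an attribute wins}\}+\mathbf 1\{\text{STOP wins}\}\big],$$

where the expectation is over the bonuses of this decision. These bonuses are independent of whether the decision occurs. The leaf probabilities $w_u$ sum to 1, so Lemma 4 gives

$$E\sum_uw_u\mu_u\le C .$$

A split with positive gain has at least two children of positive probability. The expected number of decisions is therefore at most $3L$. Also $E\sum_uw_u=D+1\le2D$. Hölder's inequality, applied to the expectation and the sum together, yields

$$E\sum_u(w_u\mu_u)^{1/2}\le CL^{1/2},\qquad E\sum_u(w_u\mu_u)^{1/4}\le CL^{3/4},\qquad E\sum_uw_u\mu_u^{1/2}\le CD^{1/2}. \tag{13}$$

These constants do not depend on $C_0$.

*Wrong decisions.* By (3) and (13), the first term of (12) has expectation at most

$$(C/C_0)\,\delta\min\{\sqrt D,\lambda\sqrt{L/N}\}.$$

Since $\lambda\le C\tau^{-1}\ln d$, a sufficiently large $C_0$ makes this at most the first term of (10). Fix such a $C_0$.

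*Unfinished decisions.* Put $x=\lambda\sqrt{\ell_T/T}$ and $y=x\sqrt L$. By (4) and (13),

$$E\sum_uw_u\min\{1,\theta_u/T\}\le C\,E\sum_u\big[x^2+x(w_u\mu_u)^{1/2}+x^{3/2}(w_u\mu_u)^{1/4}\big]\le C(y^2+y+y^{3/2}).$$

The second term of (12) is also at most 1, so its expectation is at most $Cy$. This proves (10), and (11) is a special case. The statement about $DT_\infty$ follows by letting $T\to\infty$ and using bounded convergence. ∎

The theorem also gives a guarantee relative to the unperturbed tree.

**Corollary 1** *The bounds of Theorem 1 hold with $DT_*$ in place of $DT_\xi$, after adding the probability that the path of an example through $DT_*$ meets a $\tau$-tie. In particular, if $DT_*$ has no $\tau$-ties and its mean path length is $1/p$, then*

$$E[\Delta_i(DT_\infty,DT_*)]\le\delta/\sqrt p .$$

**Proof.** On a path without $\tau$-ties the bonuses change no decision. ∎

Here $\delta$ has the same role as in the bound $\delta/p$: since $\mu_u\le C$, inequality (3) with $C_0$ large shows that each decision errs with probability at most $\delta$.

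The user no longer needs to estimate $p$. By (9) and the chain rule, $D\le1+3\tau^{-1}\ln c$ for every distribution. Furthermore, $\Delta_i$ satisfies the triangle inequality. Two runs with the same bonuses on independent streams therefore have expected disagreement at most twice (10).

### 3.4 Pruning

The candidate STOP is a form of pre-pruning. One may instead remove it and split every node down to a fixed depth $h\le d$, in both the learner and the batch tree. Level $j$ then has at most $v^j$ nodes, of total probability 1, and $\mu_u\le C$. Hölder's inequality on each level gives (13) with $v^h$ in place of $L$ and $h+1$ in place of $\sqrt D$. The rest of the proof is unchanged, so Theorem 1 holds with the same replacements.

## 4. Lower Bounds

A *reference rule* assigns a $\tau$-greedy tree to each distribution and each value of a random seed. A *learner* maps $T$ examples and the same seed to a tree, with no limit on time or memory. Theorem 1 concerns the reference rule $DT_\xi$. We show that the seed is necessary, and that no other rule or learner has a better rate.

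### 4.1 Deterministic Tie-Breaking

**Proposition 2** *Let $\tau\le1/20$, and fix a reference rule that does not use the seed, such as $DT_*$. There is a family of distributions on four binary attributes over which the supremum of the expected disagreement is at least $1/2$, for every learner and every $T$. The same holds on infinite streams for any learner that, on this family, permanently fixes its root after almost surely finitely many examples.*

**Proof.** Let $Y,H_1,H_2$ be independent signs with means $0$, $x$ and $1/2$, where $x\in[1/4,3/4]$. The class is $Y$. The attributes are $H_1,H_2,X_1=YH_1$ and $X_2=YH_2$. At the root, the $H_i$ have gain zero and $X_2$ has gain about $0.131$. The gain of $X_1$ rises from about $0.032$ to about $0.316$.

The set of $x$ for which the reference root tests $X_1$ thus contains $3/4$ but not $1/4$. Let $x_0$ be a boundary point of this set in $[1/4,3/4]$. At $x_0$, one of the events "the learned root tests $X_1$" and "it does not" has probability at least $1/2$. This probability is continuous in $x$. There are $x$ arbitrarily near $x_0$ for which the event implies $\Delta_i=1$.

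For infinite streams, intersect both events with the event that the root is fixed by time $T$, and take $T$ large. ∎

For $DT_*$ the offending $x$ can be taken different from $1/2$. So the difficulty arises even when the best attribute at the root is unique.

### 4.2 The Optimal Rate

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $L\ge8$ be a power of two with $\log_2L\le c_0\min\{d,1/\tau\}$. For every $T\ge1$, every reference rule and every learner, there is a distribution with $d$ binary attributes and two classes such that every $\tau$-greedy tree has at most $L$ leaves, and the expected disagreement between learner and reference is at least*

$$c_0\min\Big\{1,\frac{\ln d}{\tau}\sqrt{\frac LT}\Big\}.$$

Up to the constant, the condition on $L$ is needed for a balanced tree with $L$ leaves and gains of order $\tau$ to exist at all.

We use the Gaussian isoperimetric inequality in the form due to Bobkov (1997). Let $I(\alpha)$ be the standard normal density at its $\alpha$-quantile, with $I(0)=I(1)=0$. If $\zeta$ is a standard Gaussian vector in $\mathbb R^m$ and $\chi:\mathbb R^m\to[0,1]$ is Lipschitz, then

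$$I(E\chi(\zeta))\le E\sqrt{I(\chi(\zeta))^2+\|\nabla\chi(\zeta)\|^2}. \tag{14}$$

Recall also that $I(\alpha)\sim\alpha\sqrt{2\ln(1/\alpha)}$ as $\alpha\to0$.

**Lemma 5** *Let $m$ exceed a suitable absolute constant, and put $b=\sqrt{\ln m}$. Call $i$* admissible *at $\zeta$ if $\zeta_i\ge b/2$ or $\max_j\zeta_j<b$. Let $f_1,\dots,f_m:\mathbb R^m\to[0,1]$ be $\Lambda$-Lipschitz, with $\sum_if_i\le1$. Then*

$$\mathcal E:=E\Big[1-\max_{i\text{ admissible}}f_i(\zeta)\Big]\ge\tfrac1{160}\min\{1,b/\Lambda\}.$$

**Proof.** We may assume $\mathcal E\le1/16$. Let $S$ be the event that no admissible $i$ has $f_i\ge3/4$. Then $P(S)\le4\mathcal E\le1/4$.

Let $\chi_i$ be $4f_i-2$ clipped to $[0,1]$, and let $\alpha_i=E\chi_i$. At most one $\chi_i$ is nonzero at any point, so $\sum_i\alpha_i\le1$. Call $i$ *heavy* if $\alpha_i>m^{-1/16}$, and *light* otherwise.

The probability that some heavy $i$ has $\zeta_i\ge b/2$ is at most $m^{1/16}e^{-b^2/8}=m^{-1/16}$. Also $P(\max_j\zeta_j<b)\to0$ as $m\to\infty$. For large $m$, then, with probability at least $1/2$ the event $S$ fails and no heavy index is admissible. In that case some light $i$ has $\chi_i=1$. Thus the light $\alpha_i$ sum to at least $1/2$. For large $m$, each of them satisfies $I(\alpha_i)\ge\alpha_ib/4$. Hence $\sum_iI(\alpha_i)\ge b/8$.

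For $\chi_i$, the integrand in (14) is at most $1+4\Lambda$. It vanishes almost everywhere outside $\{1/2<f_i<3/4\}$. These sets are disjoint and contained in $S$. Summing (14) over $i$ gives $b/8\le4\mathcal E(1+4\Lambda)$. Since $b\ge1$, the lemma follows. ∎

**Proof of Theorem 2.** We build distributions that force every $\tau$-greedy tree to make about $L/4$ separate choices among nearly tied attributes.

*The distributions.* Let

$$k=\log_2L-2,\qquad m=\lfloor(d-k)/2\rfloor,\qquad J=2\lceil\sqrt k\rceil,\qquad\beta=1/(4J)\le1/8 .$$

For small $c_0$, the number $m$ is large enough for Lemma 5, $\ln m\ge\frac12\ln d$, and $\tau\le\beta^2/32$. In particular $64\tau\le\beta/4$ and $\tau\le1/2048$.

The class $Y$ and all attributes take values $\pm1$. The attributes are an *address* $A=(A_1,\dots,A_k)$, pairs $H_i,X_i$ for $i\le m$, and one constant attribute if needed to reach $d$.

The address is uniform. The products $s_j=A_1\cdots A_j$ are then independent uniform signs. Let $M_j$ be the walk $s_1+\dots+s_j$, stopped when it hits $\pm J$. Set

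$$P(Y=1\mid A)=\tfrac12+\beta M_k\in[\tfrac14,\tfrac34].$$

An address prefix is *live* if the walk has not yet hit $\pm J$. An address is *active* if its prefix of length $k-1$ is live. By Kolmogorov's inequality, a fraction at least $1-k/J^2\ge3/4$ of the addresses are active.

Each active address $a$ has parameters $\rho_{a,i}\in[\frac1{16},\frac1{16}+64\tau]\subseteq[\frac1{16},\frac18]$. Given $A=a$, the $H_i$ are independent of each other and of $Y$, with means $\rho_{a,i}$, and

$$X_i=YH_iA_k .$$

Given an inactive address, $Y$ and all the $H_i$ and $X_i$ are independent, with $EH_i=1/16$ and $EX_i=0$.

*Every $\tau$-greedy tree begins by reading the address in order.* Condition on a live prefix of length $j<k$, and let $p=P(Y=1)=\frac12+\beta M_j$. Write $h$ for the binary entropy. A uniform sign that moves $p$ by $\pm x$ has gain

$$\Gamma(x)=h(p)-\tfrac12h(p+x)-\tfrac12h(p-x).$$

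This function is even and convex, with $\Gamma(0)=0$ and $\Gamma(x)\ge2x^2$. The attribute $A_{j+1}$ has gain $\Gamma(\beta)\ge2\beta^2$.

For $l\ge j+2$, the attribute $A_l=s_ls_{l-1}$ moves $p$ by $\pm\beta E[M_kA_l]$. Since $M$ is a martingale,

$$|E[M_kA_l]|=|E[M_ls_ls_{l-1}]|=\big|E[s_{l-1}\mathbf 1\{|M_{l-1}|<J\}]\big|\le\tfrac12 .$$

So $A_l$ has gain at most $\Gamma(\beta)/2$.

For $X_i$, pair the addresses that differ only in $A_k$. For each class $y$ this gives

$$|E[X_i\mathbf 1\{Y=y\}]|\le\tfrac12\big(2\beta/8+64\tau\big)\le\beta/4 .$$

The gain of an attribute is at most the mean chi-squared divergence of its class-conditional distributions from any fixed distribution. Comparing with the uniform distribution, $X_i$ has gain at most $(\beta/4)^2/(p(1-p))\le\beta^2/3$. Comparing with a sign of mean $1/16$, $H_i$ has gain at most $2(64\tau)^2\le\beta^2/8$.

Thus $A_{j+1}$ leads every other attribute by at least $\beta^2>\tau$, and must be tested. If the walk first hits $\pm J$ at a step $j<k$, all gains at that prefix are zero and the node is a leaf.

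*The choice at an active address.* At an active address $a$, only the $X_i$ have positive gain. Put $q=|E[Y\mid A=a]|\le1/2$. The gain of $X_i$ is $\gamma(\rho_{a,i})$, where

$$\gamma(\rho)=h\Big(\frac{1+q\rho}2\Big)-h\Big(\frac{1+\rho}2\Big),\qquad\gamma'(\rho)=\operatorname{artanh}\rho-q\operatorname{artanh}(q\rho)\ge\tfrac34\rho .$$

All these gains are at least $3/2048>\tau$. So the tree must test some $X_i$, and since $\gamma'\ge3/64$ on the parameter range,

$$\rho_{a,i}\ge\max_j\rho_{a,j}-22\tau. \tag{15}$$

After this test, $H_i$ determines $Y$. Any other attribute leaves the class odds between $1/5$ and $5$, because $3(9/7)^2<5$. It therefore leaves entropy at least $h(1/6)>\tau$. Hence the tree tests $H_i$ and stops. Each active address has four leaves, so every $\tau$-greedy tree has at most $4\cdot2^k=L$ leaves.

*The difficulty of each choice.* Let $b=\sqrt{\ln m}$. For each active $a$, draw an independent standard Gaussian vector $\zeta_a\in\mathbb R^m$ and set

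$$\rho_{a,i}=\frac1{16}+\frac{64\tau}b\min\{b,\max\{0,\zeta_{a,i}\}\}.$$

By (15), the reference rule always chooses an index that is admissible at $\zeta_a$.

Fix $a$, the seed, and the parameters of all other addresses. Let $f_i$ be the probability that the learned tree tests $A_1,\dots,A_k$ in order along the branch $a$, and then tests $X_i$. These events are disjoint, so $\sum_if_i\le1$.

Put $n=T2^{-k}=4T/L$. The derivative of the log-likelihood of the sample with respect to $\rho_{a,j}$ is the sum, over the examples with address $a$, of $(H_j-\rho_{a,j})/(1-\rho_{a,j}^2)$. These $m$ derivatives have mean zero, are uncorrelated, and have variance at most $2n$. The partial derivatives of $f_i$ are their covariances with an indicator variable. Bessel's inequality therefore gives $\|\nabla_{\rho_a}f_i\|^2\le n$. As a function of $\zeta_a$, each $f_i$ is thus Lipschitz with constant $\Lambda=64\tau\sqrt n/b$.

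By Lemma 5, with probability at least

$$\frac1{160}\min\Big\{1,\frac{\ln m}{128\,\tau}\sqrt{\frac LT}\Big\},$$

the learner and the reference disagree on every example with address $a$. The active addresses have total probability at least $3/4$. Summing over them and averaging over the quantities held fixed proves the bound on average over the parameters. It therefore holds for some choice of them. ∎

## 5. Related Work

### 5.1 Guarantees for Streaming Decision Trees

The comparison with an asymptotic batch tree, the measure $\Delta_i$, and the accounting of errors along a path are due to Domingos and Hulten (2000) and Hulten et al. (2005). Rutkowski et al. (2013) and Matuszyk et al. (2013) pointed out that Hoeffding's inequality does not apply directly to information gain.

De Rosa and Cesa-Bianchi (2017) derived valid intervals that account for bias. Without assuming a leaf probability, they bounded by $\delta$ the probability that an example passes through a $\tau$-suboptimal split. For PVFDT this event requires a wrong decision on the example's path, so the first term of (10) bounds it at all times. Theorem 1 also controls whether the path is complete, and which of the many $\tau$-greedy trees it belongs to.

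Amoukou et al. (2026) observed that data-dependent stopping invalidates fixed-sample intervals. Their anytime-valid tests compare a split with leaving the node unsplit, and apply also to dependent data. Manapragada et al. (2018) revise splits and prove convergence in probability to the batch tree. By Proposition 2, such convergence cannot be uniform over distributions. Ta and Vu (2026) study a different resource, the space needed to compute a split.

### 5.2 Random Perturbation and Replicability

Using shared randomness to make an output independent of the sample is the idea behind replicability (Impagliazzo et al., 2022). The continuity argument of Proposition 2 is standard in that area. Hopkins et al. (2024) developed sequential replicable tests, composed them through their expected costs, and connected replicability with isoperimetry. Our upper and lower bounds build on these ideas.

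Consider choosing a $\tau$-optimal mean among $K$ so that two runs agree with probability $1-\rho$. The upper bounds of Hopkins et al. (2025) and Banihashem et al. (2026) use at least order $\ln^3K/(\tau\rho)^2$ samples per candidate. A recent preprint (arXiv:2612.46744) proves a lower bound of order $\ln^2K/(\tau^2\rho\ln(1/\rho))$. For one such decision, the arguments of Lemmas 2 and 5 meet at the order $\ln^2K/(\tau\rho)^2$.

The stability of a maximizer under exponential perturbations was exploited by Kalai and Vempala (2005) and Miller et al. (2013). Lemma 1 adapts their argument to bounded bonuses and unequal variances. Test levels that depend on the ratio of horizon to elapsed time appear in Lai (1987). Hara and Yoshida (2023) randomize splits to stabilize batch trees against the removal of examples.

## 6. Future Work

Our constants are large, and we have not optimized their dependence on the numbers of classes and attribute values. We report no experiments, and practical use would call for tighter intervals than (8).

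The optimal rate (11) uses a known horizon. Without one, Theorem 1 gives the same rate times $\sqrt{\ln(e/\delta)}$, down to a floor of $\delta\sqrt D$. We do not know whether this trade-off is optimal for learners that never revise a split. Numeric attributes with unrestricted thresholds and drifting distributions also remain to be treated.

## 7. Conclusion

No learner can approach a deterministically chosen greedy tree at a rate that is uniform over distributions. If the batch learner and the stream learner break ties with the same small random bonuses, a one-pass algorithm reaches expected disagreement $O(\tau^{-1}\ln d\sqrt{L/T})$, with no assumption on gaps, depth or leaf probabilities. In the worst case, a learner that stores all the data cannot improve on this by more than a constant factor.
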